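# Sharp Capacity Thresholds for Reranked Linear Associative Memory: From Two Stages to Logarithmic Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much capacity does a reranker add to a linear associative memory? For Gaussian embeddings, Barnfield, Kim, Nichani, Lee and Lu proved that a $d\times d$ memory needs $d^2\ge(2-o(1))n\log n$ to rank all $n$ targets first. At $d^2\asymp n$ they obtain candidate lists of size proportional to $n$, to be refined by later computation. We study this refinement when every stage is itself a linear memory.

One reranking stage removes the logarithm. If $d^2>n$, then almost surely a two-stage cascade returns every target exactly. This threshold is sharp, and any bounded number of further stages leaves it unchanged. If $n\ge(1+\varepsilon)d^2$, every cascade of bounded depth that keeps the targets ends with lists of size $\Omega(n)$, and exact retrieval needs $\Omega(\sqrt{\log n/\log\log n})$ stages. In the other direction, $O(\log n)$ stages suffice at every fixed load $n/d^2$. This order is optimal for memories with flat spectra.

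## 1 Introduction

An associative memory must return a stored target when it is shown the corresponding key. The linear version goes back to Kohonen (1972) and is now a standard model of factual recall in transformers (Nichani et al., 2024). It stores keys $v_1,\dots,v_n$ and targets $u_1,\dots,u_n$ in a matrix $W\in\mathbb R^{d\times d}$. On query $v_i$, it ranks the candidates $j\in[n]$ by the scores $u_j^\top Wv_i$. Unless stated otherwise, we take
$$u_1,\dots,u_n,\ v_1,\dots,v_n\ \overset{\text{i.i.d.}}{\sim}\ \mathcal N(0,I_d).$$
The common scale of these vectors affects no ranking.

Barnfield et al. (2026, Theorem 1) found the threshold for placing every target first. With high probability, a suitable $W$ exists if $\liminf d^2/(n\log n)>2$, and none exists if $\limsup d^2/(n\log n)<2$. To work at $d^2\asymp n$, they give up exact answers. Their Tail-Average Margin (TAM) estimator keeps almost every target in a list of size $rn$, provided the load $n/d^2$ is below an explicit value $\alpha_c(r)$.

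Their motivation for such lists is that later layers or rerankers can narrow them down. Whether the logarithm returns during this narrowing is not addressed. This leads to our question:

> *If the later stages are linear memories too, how many associations can the whole system retrieve exactly?*

**Definition 1 (Cascade).** A *cascade of depth $L$* consists of matrices $W_1,\dots,W_L\in\mathbb R^{d\times d}$ and list sizes $n=k_0>k_1>\dots>k_L\ge1$. For query $i$, set $S_0(i)=[n]$. Let $S_\ell(i)$ consist of the $k_\ell$ members $j$ of $S_{\ell-1}(i)$ with the largest scores $u_j^\top W_\ell v_i$. Candidates kept at a stage must score strictly more than those discarded at that stage. The lowest score kept is the *cutoff*.

The cascade *loses* target $i$ if $i\notin S_L(i)$. It achieves *exact retrieval* if $k_L=1$ and it loses no target.

The matrices and list sizes may depend arbitrarily on the data. All stages use the same embeddings. All queries use the same list sizes, since query-dependent sizes could themselves encode the answers. Exact retrieval at depth one is the top-1 criterion of Barnfield et al.

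### 1.1 Summary of main results

**Sharp capacity under reranking.** Theorem 1 shows that the threshold is $d^2=n$ at every fixed depth $L\ge2$. Reranking thus multiplies the capacity by $(2+o(1))\log n$.

The construction needs only $d^2\ge n+1$, works for almost every choice of embeddings, and uses a single matrix. It places each target exactly at the median of the scores. The first stage keeps the upper half, and the second reverses the order.

The converse holds up to depth of order $\sqrt{\log n/\log\log n}$. It does not come from counting the parameters of the cascade, whose total $Ld^2$ can far exceed $n$. We show instead that a stage which shrinks the lists abruptly must solve about $n$ equations with its own $d^2$ parameters.

**Logarithmic depth.** Some restriction on depth is necessary. Theorem 2 constructs a cascade of depth $O(\log n)$ that achieves exact retrieval at any fixed load. Its matrices are *flat*, meaning that their operator norms are polynomially smaller than their Frobenius norms. Within this class we prove a matching lower bound.

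Together with the top-1 theorem, these results give the following picture with high probability.

| Regime | Least depth for exact retrieval |
|---|---|
| $d^2\ge(2+\varepsilon)n\log n$ | $1$ (Barnfield et al.) |
| $n<d^2\le(2-\varepsilon)n\log n$ | $2$ |
| $n/d^2\to\alpha\in(1,\infty)$ | between $c\sqrt{\log n/\log\log n}$ and $C\log n$ |
| $n/d^2\to\alpha\in(1,\infty)$, flat matrices | $\Theta(\log n)$ |

### 1.2 Related work

**Storage capacity.** The closest work is Barnfield et al. (2026). Giorlandino et al. (2026) independently predicted the top-1 constant. Lee et al. (2026) determined how many targets one overloaded or rank-constrained memory can rank first when $d^2\asymp n\log n$. Guo et al. (2026) design embeddings that must support every pairing. They obtain capacity $\Omega(d^{3/2})$ for Hebbian memories and an upper bound $O(d^2)$ for a single linear read. All of these results concern one round of scoring.

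**Cascades and nonmonotone readouts.** Ranking cascades are standard in information retrieval (Wang et al., 2011). We know of no earlier capacity threshold for them in this model. Our two-stage construction acts as a nonmonotone readout, and such readouts are known to raise the capacity of perceptrons (Boffetta et al., 1993).

**Methods.** Using the Borsuk–Ulam theorem to match many medians at once is the idea behind the ham-sandwich theorem (Stone and Tukey, 1942). Appendix B treats a few large singular directions separately, a device also used by Lee et al. (2026). Appendix C combines the classical cosine-squared density, which minimizes Fisher information on an interval, with a standard proof of the inequality of Šidák (1967).

### Notation

The matrices $U,V\in\mathbb R^{d\times n}$ have columns $u_i,v_i$. For query $i$, the candidates $j\ne i$ are its *competitors*. We write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, and $\varphi$ for the standard normal density. "With high probability" means with probability tending to one as $n\to\infty$. Positive constants $c,C$ may change between lines and depend only on the fixed parameters of the statement being proved.

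## 2 Reranking: the sharp threshold

**Theorem 1 (Sharp threshold under reranking).**

(i) *Let $d\ge5$ and $3\le n<d^2$. For Lebesgue-almost every $(U,V)$, some cascade of depth two with $W_2=-W_1$ achieves exact retrieval.*

(ii) *For every $\varepsilon>0$ there are $c,C>0$ such that the following holds with high probability when $n\ge(1+\varepsilon)d^2$. Every cascade of depth $L\le c\sqrt{\log n/\log\log n}$ that loses at most $cn$ targets satisfies*
$$k_L\ \ge\ n\exp\bigl(-CL^2\log(2L)\bigr)\ \ge\ n^{29/30}.$$

Part (i) applies to every joint distribution of the embeddings that has a density. Intersecting $n!$ sets of full measure shows that generic embeddings support all pairings of keys with targets. We prove (i) in Section 2.1 and (ii) in Section 2.2.

### 2.1 Achievability by median placement

A target in first place must stand about $\sqrt{2\log n}$ standard deviations above a typical competitor. A target in the middle place needs only to satisfy one equation, and that equation is odd in $W$. Topology solves the $n$ equations simultaneously. The following lemma rules out solutions with ties.

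**Lemma 1 (Generic independence).** *Let $d\ge5$ and $3\le n<d^2$. Almost every $(U,V)$ has the following property. For all choices of $a(i),b(i)\in[n]\setminus\{i\}$, of $i_0\in[n]$, and of distinct $j,j'\in[n]\setminus\{i_0\}$, the $n+1$ matrices*
$$A_0=(u_j-u_{j'})v_{i_0}^\top,\qquad A_i=\bigl(u_i-\tfrac12u_{a(i)}-\tfrac12u_{b(i)}\bigr)v_i^\top\quad(i\in[n])$$
*are linearly independent.*

*Proof.* There are finitely many choices. For each, independence means that some polynomial in $(U,V)$, a maximal minor, is nonzero. It therefore suffices to fix a choice and exhibit one suitable $(U,V)$.

Put $c_0=e_j-e_{j'}$ and $c_i=e_i-\frac12e_{a(i)}-\frac12e_{b(i)}$. Choose $U$ generically, so that $\dim(U\mathcal S)=\min(d,\dim\mathcal S)$ for every subspace $\mathcal S$ spanned by some of $c_0,\dots,c_n$. Choose $v_{i_0}\ne0$. The vectors $c_0,c_{i_0}$ are independent, so $\mathcal F=\operatorname{span}(A_0,A_{i_0})$ has dimension two.

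For $i\ne i_0$, let $E_i=\{Uc_iv^\top:v\in\mathbb R^d\}$. Take a nonempty $I\subseteq[n]\setminus\{i_0\}$, and let $\rho$ be the rank of $(c_i)_{i\in I}$. The supports of $\rho$ spanning vectors from this family cover $I$, so $|I|\le3\rho$. Since $d\rho\ge3\rho+2$ and $d^2\ge n+1\ge|I|+2$,
$$\dim\sum_{i\in I}E_i=d\min(d,\rho)\ge|I|+2.$$

Rado's theorem (1942) states that finitely many subspaces have linearly independent representatives if every $m$ of them span dimension at least $m$. Apply it to the images of the $E_i$ modulo $\mathcal F$. The representatives supply the remaining keys $v_i$. ∎

*Proof of Theorem 1(i).* Fix $(U,V)$ as in Lemma 1. Each subspace $\{A_0,\dots,A_n\}^\perp$ has codimension $n+1$. Choose an $(n+1)$-dimensional subspace $\mathcal X\subseteq\mathbb R^{d\times d}$ that meets each of these finitely many subspaces only at zero.

Let $s_{(1),i}\ge\dots\ge s_{(n-1),i}$ be the competitor scores for query $i$ under $W$. Put $h=\lceil n/2\rceil$ and
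$$F_i(W)=u_i^\top Wv_i-\tfrac12\bigl(s_{(n-h),i}+s_{(h),i}\bigr).$$
Replacing $W$ by $-W$ turns $s_{(m),i}$ into $-s_{(n-m),i}$. Hence $F=(F_1,\dots,F_n)$ is a continuous odd map from the unit sphere of $\mathcal X$ to $\mathbb R^n$. By the Borsuk–Ulam theorem it has a zero $W$.

Let $a(i),b(i)$ be the competitors in positions $n-h$ and $h$. Then $\langle A_i,W\rangle=0$ for all $i\in[n]$. If two competitors $j,j'$ were tied on some query $i_0$, we would also have $\langle A_0,W\rangle=0$, forcing $W=0$. So no two competitors are tied.

If $n$ is odd, each target lies strictly between its competitors in positions $h-1$ and $h$. If $n$ is even, each target is tied with the competitor in position $h$ and with no other. In that case, use independence to find $W'$ with $\langle A_i,W'\rangle=1$ for all $i\in[n]$, and replace $W$ by $W+tW'$ for small $t>0$.

In both cases every target now has rank exactly $h$, without ties. Take $W_1=W$, $k_1=h$, $W_2=-W$ and $k_2=1$. ∎

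**Remark 1 (Precision).** Suppose all matrix entries must come from a fixed set of $2^B$ values. There are then at most $n^L2^{BLd^2}$ cascades of depth $L$, and each is correct for at most one of the $n!$ equally likely pairings. Exact retrieval with bounded depth and $d^2\asymp n$ therefore needs $B=\Omega(\log n)$; compare Nichani et al. (2024, Theorem 7). The saving in Theorem 1(i) is in dimension and in the number of real weights. Its proof gives neither a bound on precision nor an efficient algorithm.

### 2.2 Impossibility via compression of quantiles

Appending independent Gaussian coordinates to the embeddings, and zeros to the matrices, changes no score. To prove Theorem 1(ii) we may therefore take $d=\lfloor\sqrt{n/(1+\varepsilon)}\rfloor$. For the rest of the paper, assume that $n$ is large and
$$n/d^2\to\alpha\in(1,\infty).$$

The argument has three parts. First, one matrix cannot make the $n$ target scores follow a vector from a small prescribed family. Second, the quantiles of the lists of all shallow cascades form such a family. Third, a stage that discards almost all of each list forces the target scores to follow one of these quantiles.

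We use the following standard estimates, proved in Appendix A.

**Lemma 2 (Gaussian estimates).** *With high probability:*

- **(G1)** *$\|u_i\|^2,\|v_i\|^2\in[d/2,2d]$ for all $i$; $|u_i^\top u_j|,|v_i^\top v_j|\le d^{2/3}$ for $i\ne j$; and $\|U\|_{\rm op},\|V\|_{\rm op}\le2\sqrt n$.*
- **(G2)** *For every $X\in\mathbb R^{d\times d}$,*
$$\sum_i(u_i^\top Xv_i)^2+\sum_i(v_i^\top Xv_i-\operatorname{tr}X)^2\le Cn\|X\|_F^2.$$
- **(G3)** *If $K$ is an intersection of at most $(\log n)^2$ open or closed halfspaces, then the fraction of the $u_j$ in $K$ is within $n^{-1/5}$ of the standard Gaussian measure of $K$. The same holds for the $v_j$.*
- **(G4)** *If $\|W\|_F=1$ and $s>0$, then $\|Wv_i\|\le s$ for at most $4sn+2n^{4/5}$ indices $i$.*

The next lemma is where we use that the load exceeds one.

**Lemma 3 (Target scores cannot be prescribed).** *There are $\beta,\delta\in(0,1)$, depending only on $\alpha$, with the following property. Let $\mathcal T\subset\mathbb R^n$ depend only on $V$, with $|\mathcal T|\le e^n$. With high probability, for all $\tau\in\mathcal T$ and all $W$ with $\|W\|_F=1$,*
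$$\#\{i:|u_i^\top Wv_i-\tau_i|>\delta\}>\beta n.$$

*Proof.* Take $\beta=(1-1/\alpha)/5$, so that $d^2\le(1-4\beta)n$. Fix a $\delta$-net of the unit Frobenius sphere with at most $(3/\delta)^{d^2}$ points. The constants below do not depend on $\delta$.

Suppose (G2) and (G4) hold but the conclusion fails for $(W,\tau)$. Let $W'$ be a net point within $\delta$ of $W$. By (G2), at most $\beta n$ indices have $|u_i^\top(W-W')v_i|>\delta\sqrt{C/\beta}$. By (G4), at most $\beta n$ have $\|W'v_i\|\le\beta/5$. So at least $(1-3\beta)n$ indices satisfy
$$\|W'v_i\|>\beta/5\qquad\text{and}\qquad|u_i^\top W'v_i-\tau_i|\le C\delta.$$

Given $V$, for fixed $W'$ and $\tau$, these events are independent over $i$ and each has probability at most $C\delta$. A union bound over $\tau$, the index set and $W'$ gives probability at most
$$e^n\,2^n\,(3/\delta)^{(1-4\beta)n}\,(C\delta)^{(1-3\beta)n}\le(C'\delta^\beta)^n.$$
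This tends to zero for small fixed $\delta$. ∎

Call a cascade *normalized* if every $\|W_t\|_F=1$ and, for each stage and query, the $n$ scores are distinct. The comparisons in Definition 1 are strict. Hence a small generic perturbation followed by rescaling normalizes any cascade without changing its lists.

Let $\sigma_{\ell,i}(q)$ be the $q$th largest stage-$\ell$ score in $S_{\ell-1}(i)$. These quantiles depend on $\ell d^2$ weights and on all the targets. Nevertheless, they can be described approximately with $o(n)$ bits.

**Lemma 4 (Compression of quantiles).** *There is a family $\mathcal T\subset\mathbb R^n$, depending only on $V$ and of size $e^{o(n)}$, with the following property on (G1). For every normalized cascade, every stage $\ell\le\sqrt{\log n}$, and every integer $q$ with $n^{19/20}\le q\le k_{\ell-1}/3$, some $\tau\in\mathcal T$ satisfies*
$$\sigma_{\ell,i}(3q)-\tfrac1n\ \le\ \tau_i\ \le\ \sigma_{\ell,i}(q)+\tfrac1n\qquad\text{for all }i.$$

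*Proof.* We simulate the cascade on a small set of candidates.

*Step 1: Choose the sample.* Let $M=\lceil n^{1/5}\rceil$ and $\zeta=2\sqrt{M\log n}$. For $t\le\ell$ and all $i,r$, consider the set $A$ of the $r$ best members of $S_{t-1}(i)$ under $W_t$. There are at most $\ell n^2$ such sets. By Hoeffding's inequality for sampling without replacement, a uniform $M$-subset $J\subset[n]$ violates
$$\bigl||J\cap A|-M|A|/n\bigr|\le\zeta \tag{1}$$
with probability at most $2n^{-8}$ for each $A$. Fix a $J$ that satisfies (1) for all of them.

*Step 2: Simulate.* Run the cascade from the initial list $J$, with list sizes $m_t=\lfloor Mk_t/n\rfloor$. Call the resulting lists $T_t(i)$. For a fixed query, put $e_t=|T_t(i)\,\triangle\,(S_t(i)\cap J)|$.

The set $S_t(i)\cap J$ consists of the best members of $S_{t-1}(i)\cap J$. By (1), its size is within $\zeta+1$ of $m_t$. Adding or deleting one element of a list changes the set of its best $m_t$ members by at most two elements, where a shorter list is kept whole. Thus $e_t\le2e_{t-1}+\zeta+1$, and
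$$e_{\ell-1}\le2^\ell(\zeta+1)\le n^{1/10+o(1)}.$$

Put $x=Mq/n\ge n^{3/20}$. By (1) and the last bound, $T_{\ell-1}(i)$ has $x+o(x)$ members whose stage-$\ell$ score is at least $\sigma_{\ell,i}(q)$. It has $3x+o(x)$ members whose score is at least $\sigma_{\ell,i}(3q)$. Its member $j(i)$ of rank $\lfloor2x\rfloor$ therefore satisfies
$$\sigma_{\ell,i}(3q)\le u_{j(i)}^\top W_\ell v_i\le\sigma_{\ell,i}(q).$$

*Step 3: Count the descriptions.* For $j\in J$, round $W_\ell^\top u_j$ to a nearest point $w_j\in n^{-2}\mathbb Z^d$. By (G1), $w_j\in[-n,n]^d$, and $\tau_i=w_{j(i)}^\top v_i$ satisfies the required inequalities.

Relabel $J$ as $[M]$. The labels $j(i)$ are determined by the integers $\ell$, $m_t$ and $\lfloor2x\rfloor$, together with the at most $\ell M^2$ sets
$$\{i:(u_j-u_{j'})^\top W_tv_i>0\},\qquad j,j'\in J,\ t\le\ell.$$
Each of these is cut from the keys by a halfspace through the origin. The collection of all such subsets depends only on $V$, and by Sauer's lemma it has at most $(n+1)^d$ members.

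Let $\mathcal T$ contain the vectors produced by all valid choices of these integers, subsets and grid points. It depends only on $V$, and
$$\log|\mathcal T|=O\bigl(M^2d(\log n)^{3/2}\bigr)=n^{9/10+o(1)}.\qquad∎$$

It remains to show that a typical target has many neighbors in its own list. Given $W_1,\dots,W_\ell$, define
$$X_i=[W_1v_i\ \cdots\ W_\ell v_i],\qquad z_i=X_i^\top u_i,\qquad\Sigma_i=X_i^\top X_i+n^{-2}I_\ell. \tag{2}$$
Thus $z_i$ is the vector of target scores, and $\Sigma_i$ is a slightly regularized covariance for the scores of a fresh candidate.

**Lemma 5 (Most targets are not outliers).** *For every $\eta>0$ there is $C$ such that the following holds with high probability. For all $\ell\le\log n$ and all $W_1,\dots,W_\ell$ of Frobenius norm at most one, $z_i^\top\Sigma_i^{-1}z_i\le C\ell$ for all but $\eta n$ indices $i$.*

*Proof.* See Appendix B. ∎

**Lemma 6 (Gaussian mass near a point).** *Let $G\sim\mathcal N(0,\Sigma)$ in $\mathbb R^\ell$, with $\Sigma\succ0$ and $\Sigma_{\ell\ell}\le A^2$ for some $A\ge1$. Let $K$ be convex with $\mathbb P(G\in K)\ge p>0$, and let $z\in K$ satisfy $z^\top\Sigma^{-1}z\le R^2$. For $0<a\le1$,*
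$$\mathbb P\bigl(G\in K,\ |G_\ell-z_\ell|\le a\bigr)\ge\frac p2\,e^{-R^2/2}\,t^\ell,\qquad t=\frac{a}{A\bigl(R+\sqrt{2\log(4/p)}\bigr)}.$$

*Proof.* The set $K'=\{x\in K:|x_\ell|\le A\sqrt{2\log(4/p)}\}$ has probability at least $p/2$. Cauchy–Schwarz gives $|z_\ell|\le AR$. Since $t\le1$, the map $x\mapsto(1-t)z+tx$ sends $K'$ into the event in question. Its Jacobian is $t^\ell$. By convexity of $x^\top\Sigma^{-1}x$, the density at the image of $x$ is at least $e^{-R^2/2}$ times the density at $x$. ∎

*Proof of Theorem 1(ii).* Work on the events of Lemma 2, of Lemma 3 for the family in Lemma 4, and of Lemma 5 with $\eta=\beta/4$. Take a normalized cascade that loses at most $\beta n/4$ targets. For a large constant $C_0$, put
$$p_\ell=k_\ell/n,\qquad\theta_\ell=\bigl(C_0(\ell+\log(1/p_{\ell-1}))\bigr)^{-\ell}.$$
We claim that, for each stage $\ell\le\sqrt{\log n}$,
$$\theta_\ell p_{\ell-1}\ge n^{-1/30}\quad\Longrightarrow\quad p_\ell\ge\theta_\ell p_{\ell-1}. \tag{3}$$
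Assume the hypothesis of (3).

*Step 1: Good queries.* Call $i$ *good* if its target is not lost and
$$z_i^\top\Sigma_i^{-1}z_i\le C\ell,\qquad\|W_\ell v_i\|\le C,\qquad\min_{t\le\ell}\|W_tv_i\|\ge n^{-1/5}.$$
The first condition fails for at most $\beta n/4$ queries. So does the second, for large $C$, by (G2) with $X=W_\ell^\top W_\ell$. The third fails for $o(n)$ queries by (G4). Hence all but at most $\beta n$ queries are good.

*Step 2: A good target has many neighbors.* Fix a good $i$. Write $G=X_i^\top g+g'/n\sim\mathcal N(0,\Sigma_i)$, where $g,g'$ are independent standard Gaussian vectors. The term $g'/n$ moves a given coordinate across a given level with probability at most $n^{-4/5}$. Together with (G3), this shows that every product of intervals $P\subseteq\mathbb R^\ell$ satisfies
$$\Bigl|\tfrac1n\#\{j:X_i^\top u_j\in P\}-\mathbb P(G\in P)\Bigr|\le2n^{-1/5}. \tag{4}$$

Let $K$ be the set of score vectors that reach the cutoffs of query $i$ at all stages before $\ell$. Then $S_{\ell-1}(i)=\{j:X_i^\top u_j\in K\}$. In particular $z_i\in K$, and (4) gives $\mathbb P(G\in K)\ge p_{\ell-1}/2$.

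Write $s_i=u_i^\top W_\ell v_i$. For large $C_0$, Lemma 6 yields
$$\mathbb P\bigl(G\in K,\ |G_\ell-s_i|\le\delta/2\bigr)\ge5\theta_\ell p_{\ell-1}.$$
Put $q=\lceil\theta_\ell k_{\ell-1}\rceil\ge n^{29/30}$. By (4), at least $3q$ members of $S_{\ell-1}(i)$ score within $\delta/2$ of $s_i$. Therefore $3q\le k_{\ell-1}$ and
$$\sigma_{\ell,i}(3q)\ge s_i-\delta/2.$$

*Step 3: A deep cut is impossible.* Suppose $k_\ell\le q$. Every good target survives stage $\ell$, so $\sigma_{\ell,i}(q)\le s_i$. Lemma 4 then gives one $\tau\in\mathcal T$ with $|s_i-\tau_i|\le\delta/2+1/n\le\delta$ for all good $i$. This contradicts Lemma 3 and proves (3).

*Step 4: Iterate.* Let $f(\ell)=C_1\ell^2\log(2\ell)$, with $f(0)=0$. Suppose $\log(1/p_{\ell-1})\le f(\ell-1)$. For $C_1$ large in terms of $C_0$,
$$\log(1/\theta_\ell)\le\ell\log(3C_0C_1\ell^3)\le C_1\ell\log(2\ell)\le f(\ell)-f(\ell-1).$$
Thus $\theta_\ell p_{\ell-1}\ge e^{-f(\ell)}$. By (3) and induction, $p_\ell\ge e^{-f(\ell)}$ as long as $f(\ell)\le(\log n)/30$. This covers all $\ell\le c\sqrt{\log n/\log\log n}$ when $c$ is small. ∎

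## 3 Beyond the threshold: logarithmic depth

For $b\in(0,1/4)$, call a cascade *$b$-flat* if $\|W_\ell\|_{\rm op}\le n^{-b}\|W_\ell\|_F$ at every stage. At fixed load and fixed positive ridge, the TAM estimator satisfies this inequality with high probability for every such $b$ (Barnfield et al., 2026, Appendix E).

**Theorem 2 (Logarithmic depth).** *Let $n/d^2\to\alpha\in(1,\infty)$ and $b\in(0,1/4)$. There are $c,C>0$ such that, with high probability:*

(i) *Some $b$-flat cascade of depth at most $C\log n$ achieves exact retrieval.*

(ii) *Every $b$-flat cascade of depth $L\le c\log n$ that loses at most $cn$ targets satisfies $k_L\ge ne^{-CL}\ge\sqrt n$.*

### 3.1 A random memory that confines the targets

Above load one, the target scores cannot be prescribed, but they can still be confined to an interval. We construct a random memory that does this, while every competitor retains a constant chance of scoring far below that interval.

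Fix data satisfying (G1)–(G4), and put $F_{ji}=u_jv_i^\top/d$. Let $w(s)=\cos(\pi s/2)$ for $|s|\le1$, and $w(s)=0$ otherwise. Draw $B\in\mathbb R^{d\times d}$ from the density
$$\psi(B)\ \propto\ e^{-\|B\|_F^2/2}\prod_{l=1}^nw(\langle F_{ll},B\rangle)^2.$$
Then $|\langle F_{ll},B\rangle|\le1$ for all $l$, and $\mathbb EB=0$.

The density is a standard Gaussian density times a log-concave function. By the contraction theorem of Caffarelli (2000), $B$ is therefore a 1-Lipschitz image of a standard Gaussian matrix. Hence every 1-Lipschitz function $f$ satisfies
$$\mathbb P\bigl(|f(B)-\mathbb Ef(B)|>t\bigr)\le2e^{-t^2/2}. \tag{5}$$

**Lemma 7 (Tail lower bound).** *If $H\ne0$ and $|\langle F_{ll},H\rangle|\le1/4$ for all $l$, then*
$$\mathbb P\bigl(\langle H,B\rangle\ge\|H\|_F^2\bigr)\ge\tfrac14\exp\Bigl(-\|H\|_F^2-20\sum_l\langle F_{ll},H\rangle^2\Bigr).$$

*Proof.* See Appendix C. ∎

Fix $T>0$ and $j\ne i$, and take $H=-TF_{ji}/\|F_{ji}\|_F^2$. By (G1), $\|H\|_F\le2T$. For every $l$, at least one of the products $u_l^\top u_j$ and $v_l^\top v_i$ involves distinct indices, so $\langle F_{ll},H\rangle=O(Td^{-1/3})$. Lemma 7 and (G2) give, for large $n$ and all $j\ne i$,
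$$\mathbb P\bigl(\langle F_{ji},B\rangle\le-T\bigr)\ge p(T):=\tfrac14e^{-CT^2}. \tag{6}$$

Let $\nu_i=\mathbb E\|Bv_i\|/d$. Integrating (5) gives $\mathbb E\langle X,B\rangle^2\le4\|X\|_F^2$ for every $X$, so $\mathbb E\|Bv_i\|^2\le8d^2$. In the other direction, (6) and (G1) give
$$(n-1)p(1)\le\mathbb E\sum_j|\langle F_{ji},B\rangle|\le\sqrt n\,\|U\|_{\rm op}\,\nu_i\le2n\nu_i.$$
Thus $\nu_0\le\nu_i\le3$ for all $i$, where $\nu_0=p(1)/3$.

### 3.2 Achievability by repeated filtering

The early stages will remove every competitor that could beat its target in the last stage. The lists remain long until then.

*Proof of Theorem 2(i).* Set
$$\kappa=2+2/\nu_0,\qquad T=3\kappa+5,\qquad m=\lceil3\log n/p(T)\rceil.$$
Draw independent copies $B_0,\dots,B_m$ of $B$. Let $g=(g_0,\dots,g_m)$ be standard Gaussian, and let
$$K_t=\{y\in\mathbb R^{m+1}:y_s-y_0\ge-\kappa\text{ for }1\le s\le t\}.$$
The cascade is
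$$W_t=B_t-B_0,\quad k_t=\lfloor n\,\mathbb P(g\in K_t)\rfloor\quad(1\le t\le m),\qquad W_{m+1}=B_0,\quad k_{m+1}=1.$$
Almost surely it has no ties. We show that it succeeds with high probability over the $B_t$.

*Step 1: Score distribution and flatness.* Apply (5) to $\|B_tv_i\|$, and conditionally on $B_s$ to $\langle B_sv_i,B_tv_i\rangle$ for $s\ne t$. With high probability, for all $i$, the Gram matrix of the vectors $B_tv_i/(d\nu_i)$ differs from the identity by $O(\sqrt{\log n/d})$ in each entry. By Pinsker's inequality, the centered Gaussian law with this covariance is within $n^{-1/4+o(1)}$ of the law of $g$ in total variation.

For a query $i$, put $y^{(j)}=(\langle F_{ji},B_t\rangle/\nu_i)_{t=0}^m$. By (G3), every intersection $P$ of at most $m+1$ halfspaces satisfies
$$\bigl|\#\{j:y^{(j)}\in P\}-n\,\mathbb P(g\in P)\bigr|\le2n^{4/5}. \tag{7}$$

The Gram estimate also gives $\|W_tv_i\|\ge\nu_0d/2$ for all $t,i$. Since $\|V\|_{\rm op}\le2\sqrt n$, it follows that $\|W_t\|_F\ge\nu_0d/4$. By (5) and a union bound over two $1/4$-nets of the sphere, all $\|B_t\|_{\rm op}\le8\sqrt d$ with high probability. The cascade is therefore $b$-flat.

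*Step 2: Mass near the intended cutoff.* Let $I_+=[-\kappa,-\kappa+1]$, $I_-=[-\kappa-1,-\kappa)$ and $r=\sqrt{2\log(2m)}$. Given $g_0\in[-r-1,-r]$, each constraint defining $K_{t-1}$ fails with probability at most $1/(2m)$. Hence, for $1\le t\le m$,
$$\mathbb P\bigl(g\in K_{t-1},\ g_t-g_0\in I_\pm\bigr)\ge\tfrac12\varphi(r+\kappa+2)^2\ge m^{-3}. \tag{8}$$
In particular, $k_0>k_1>\dots>k_m>1$.

*Step 3: The actual cutoffs.* Fix a query, and measure stage-$t$ scores on the scale $y_t^{(j)}-y_0^{(j)}$. Write $S_t$ for its lists, and put
$$R_t=\{j:y^{(j)}\in K_t\},\qquad e_t=\max\bigl(|S_t\setminus R_t|,\,|R_t\setminus S_t|\bigr).$$
The sets $S_t$ and $R_t$ arise from their predecessors by thresholding the same score. According to which threshold is higher,
$$S_t\setminus R_t\subseteq S_{t-1}\setminus R_{t-1}\qquad\text{or}\qquad R_t\setminus S_t\subseteq R_{t-1}\setminus S_{t-1}.$$
By (7), the sizes of $S_t$ and $R_t$ differ by at most $3n^{4/5}$. So $e_t\le e_{t-1}+3n^{4/5}$, and $e_t\le3mn^{4/5}$.

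If the cutoff at stage $t$ exceeded $-\kappa+1$, every member of $R_{t-1}$ with score in $I_+$ would lie in $R_t\setminus S_t$. If it were below $-\kappa-1$, every member of $R_{t-1}\cap S_{t-1}$ with score in $I_-$ would lie in $S_t\setminus R_t$. By (7) and (8), either case gives $e_t+e_{t-1}\ge nm^{-3}-2n^{4/5}$, which is impossible because $m=O(\log n)$. The first $m$ cutoffs therefore lie in $[-\kappa-1,-\kappa+1]$, for every query.

*Step 4: Retrieval.* On this scale, each target scores at least $-2/\nu_0=-\kappa+2$ in each of the first $m$ stages. It therefore survives them all.

By (6), except with probability at most $n^2(1-p(T))^m\le1/n$, every pair $j\ne i$ has some $t\in[m]$ with $\langle F_{ji},B_t\rangle\le-T$. If $j$ nevertheless survives stage $t$ of query $i$, then
$$\langle F_{ji},B_0\rangle\le\langle F_{ji},B_t\rangle+(\kappa+1)\nu_i\le-2<\langle F_{ii},B_0\rangle.$$
The last stage thus selects the target on every query. ∎

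### 3.3 Impossibility for flat memories

For flat matrices, almost all queries see the same distribution of competitor scores. This lets us treat all stages at once.

*Proof of Theorem 2(ii).* Work on (G1)–(G4) and on the event of Lemma 3 for the constant vectors with value in $n^{-1}\mathbb Z\cap[-2d,2d]$. Take a $b$-flat cascade of depth $L\le\log n$ that loses at most $\beta n/4$ targets. Rescale so that every $\|W_t\|_F=1$.

*Step 1: A common score distribution.* Let $\Gamma=(\langle W_s,W_t\rangle)_{s,t}$ and $\Gamma_i=(v_i^\top W_s^\top W_tv_i)_{s,t}$. Since $\|W_s^\top W_t\|_F\le n^{-b}$, (G2) gives $\sum_i\|\Gamma_i-\Gamma\|_F^2\le CL^2n^{1-2b}$. Let $I$ be the set of queries whose targets are not lost and for which $\|\Gamma_i-\Gamma\|_F\le n^{-b/2}$. Then $|I|\ge(1-\beta/2)n$.

For $i\in I$ we have $\|\Gamma_i^{1/2}-\Gamma^{1/2}\|_{\rm op}\le\|\Gamma_i-\Gamma\|_{\rm op}^{1/2}\le n^{-b/4}$. For a standard Gaussian $g$, the vectors $\Gamma_i^{1/2}g$ and $\Gamma^{1/2}g$ are thus within $n^{-b/8}$, except with probability at most $Ln^{-b/4}$. Each coordinate of $\Gamma^{1/2}g$ is standard normal. Therefore the two laws differ by at most $2Ln^{-b/8}$ on any set defined by lower bounds on coordinates.

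Write $\mu=\mathcal N(0,\Gamma)$. By (G3), the fraction of candidates whose score vectors for query $i\in I$ lie in such a set is within $\zeta=n^{-b/10}$ of its $\mu$-measure.

*Step 2: Common cutoffs.* Let $\tau_{t,i}$ be the cutoff of query $i$ at stage $t$, and put $\tau_t=\min_{i\in I}\tau_{t,i}$. Define
$$K_{\ell,i}=\{x:x_t\ge\tau_{t,i}\text{ for }t\le\ell\}\ \subseteq\ K_\ell=\{x:x_t\ge\tau_t\text{ for }t\le\ell\}.$$
By Step 1, $|\mu(K_{\ell,i})-k_\ell/n|\le\zeta$ for $i\in I$. If $i$ attains the minimum defining $\tau_\ell$, then $K_\ell\setminus K_{\ell,i}\subseteq K_{\ell-1}\setminus K_{\ell-1,i}$. So $\mu(K_\ell)-k_\ell/n$ grows by at most $2\zeta$ per stage, and
$$k_L/n\ge\mu(K_L)-2L\zeta. \tag{9}$$

*Step 3: The average target clears every cutoff.* Every $i\in I$ has $u_i^\top W_tv_i\ge\tau_t$. By (G1), $|\tau_t|\le2d$. Lemma 3 therefore shows that, for each $t$, at least $\beta n/2$ of these scores exceed $\tau_t+\delta/2$. Put $\bar A=|I|^{-1}\sum_{i\in I}u_iv_i^\top$ and $a=\beta\delta/4$. Then
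$$\langle W_t,\bar A\rangle\ge\tau_t+a\qquad\text{for all }t.$$
Moreover, $\|\bar A\|_F\le C$ by (G2) and Cauchy–Schwarz.

Let $Y$ be a standard Gaussian matrix, so that $(\langle W_t,Y\rangle)_t$ has law $\mu$. Translating a symmetric set by $\bar A$ multiplies its Gaussian measure by at least $e^{-\|\bar A\|_F^2/2}$. Šidák's inequality states that an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Hence
$$\mu(K_L)\ge\mathbb P\bigl(|\langle W_t,Y-\bar A\rangle|\le a\text{ for all }t\bigr)\ge e^{-\|\bar A\|_F^2/2}\,(2a\varphi(1))^L\ge2e^{-CL}.$$
For small $c$ and $L\le c\log n$, we have $e^{-CL}\ge\max(2L\zeta,n^{-1/2})$. Now (9) completes the proof. ∎

## 4 Conclusion

The logarithm in the top-1 threshold is a cost of ranking only once. A second ranking gives exact retrieval as soon as $d^2>n$. No cascade of bounded depth improves this threshold by a constant factor, even if it only has to return lists of size $o(n)$. Logarithmic depth reaches every fixed load.

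Two questions remain open. For unrestricted matrices above load one, we have not closed the gap between depths $\sqrt{\log n/\log\log n}$ and $\log n$. By Theorem 2(ii), a cascade of depth $o(\log n)$ would need matrices with large singular values. We also do not know whether a two-stage cascade with $d^2=O(n)$ can be found in polynomial time.

## Appendix A: Gaussian estimates

We prove Lemma 2. Property (G1) follows from the usual Gaussian norm, inner-product and singular-value tail bounds.

For (G2), we use the following case of Adamczak et al. (2011, Theorem 1). Let $Y_1,\dots,Y_n\in\mathbb R^N$ be i.i.d., with $n\ge N$. Suppose their unit linear marginals have bounded subexponential norm, and $\mathbb P(\max_i\|Y_i\|>K\sqrt N)\le e^{-\sqrt N}$ for a constant $K$. Then, with probability at least $1-2e^{-c\sqrt N}$,
$$\Bigl\|\frac1n\sum_iY_iY_i^\top-\mathbb EY_1Y_1^\top\Bigr\|_{\rm op}\le C\sqrt{N/n}.$$
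Take $N=d^2$, and let $Y_i$ be the vectorization of $u_iv_i^\top$ or of $v_iv_i^\top-I$. The marginals are centered Gaussian polynomials of degree two with variance at most two, so they are uniformly subexponential. The norm condition follows from chi-square tails. This proves (G2).

For (G3), intersections of $m$ halfspaces in $\mathbb R^d$ have VC dimension $O(dm\log(2m))$ (Blumer et al., 1989). For a class of VC dimension $D$, the expected uniform deviation of empirical frequencies is $O(\sqrt{D/n})$ (Vershynin, 2018, Theorem 8.3.23). Here this is $n^{-1/4+o(1)}$, and Markov's inequality gives (G3).

For (G4), write $\|Wv\|^2=\sum_a\lambda_a(w_a^\top v)^2$, with unit vectors $w_a$ and nonnegative weights summing to one. Then
$$\mathbf 1\{\|Wv\|\le s\}\le2\sum_a\lambda_a\mathbf 1\{|w_a^\top v|\le2s\}.$$
Each slab has Gaussian measure at most $2s$. Sum over the keys and apply (G3). ∎

## Appendix B: A uniform bound on the target scores

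We prove Lemma 5. For $\mathbf W=(W_1,\dots,W_\ell)$ and $x\in\mathbb R^\ell$, write $W_x=\sum_tx_tW_t$. In the notation of (2), define
$$Z_i(\mathbf W):=(z_i^\top\Sigma_i^{-1}z_i)^{1/2}=\sup_{\|x\|=1}\frac{u_i^\top W_xv_i}{(\|W_xv_i\|^2+n^{-2}\|x\|^2)^{1/2}}. \tag{10}$$
Let $P_E$ denote orthogonal projection onto a subspace $E\subseteq\mathbb R^d$. Projecting can only decrease the denominator, so
$$Z_i(\mathbf W)\le Z_i(P_E\mathbf W)+Z_i(P_{E^\perp}\mathbf W). \tag{11}$$
We choose $E$ of small dimension so that every combination of the matrices $P_{E^\perp}W_t$ is flat, up to the regularization.

*Step 1: Choose the subspace.* Let $\rho=n^{-1/4}$ and define the quadratic form
$$Q_E(x)=\|P_{E^\perp}W_x\|_F^2+n^{-2}\|x\|^2.$$
Start from $E=\{0\}$. Whenever some $x$ and some unit vector $y\perp E$ satisfy $\|W_x^\top y\|^2>\rho Q_E(x)$, add $y$ to $E$.

Such a step does not increase $Q_E$ anywhere, and it multiplies its value at $x$ by at most $1-\rho$. It therefore multiplies $\det Q_E$ by at most $1-\rho$. The determinant starts at most $2^\ell$ by Hadamard's inequality, and is always at least $n^{-2\ell}$. The process thus stops with
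$$\dim E\le\rho^{-1}\ell\log(2n^2)\le n^{1/3},\qquad\|P_{E^\perp}W_x\|_{\rm op}^2\le\rho\,Q_E(x)\ \text{ for all }x.$$

*Step 2: The flat part.* Take a $Q_E$-orthonormal basis $x^{(1)},\dots,x^{(\ell)}$ and put $A_s=P_{E^\perp}W_{x^{(s)}}$. Then $\|A_s\|_F\le1$ and $\|A_s^\top A_t\|_F^2\le\rho$. In this basis, the squared denominator of (10) for $P_{E^\perp}\mathbf W$ has matrix $I+\Delta_i$, where
$$(\Delta_i)_{st}=v_i^\top A_s^\top A_tv_i-\operatorname{tr}(A_s^\top A_t).$$
By (G2), $\sum_i\|\Delta_i\|_F^2\le Cn\ell^2\rho=o(n)$. So all but $o(n)$ indices have $\|\Delta_i\|_{\rm op}\le1/2$, and for these
$$Z_i(P_{E^\perp}\mathbf W)^2\le2\sum_s(u_i^\top A_sv_i)^2.$$
By (G2) again, the right side sums over $i$ to at most $C\ell n$. Hence $Z_i(P_{E^\perp}\mathbf W)^2\le C\ell$, with $C$ depending on $\eta$, for all but $\eta n/2$ indices.

*Step 3: The low-rank part.* Let $D=\lceil n^{1/3}\rceil$. We can write $P_EW_t=OY_t$ with $O\in[-1,1]^{d\times D}$ and $Y_t\in[-1,1]^{D\times d}$. Rounding these entries gives a deterministic family of
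$$\exp\bigl(O(\ell Dd\log n)\bigr)=e^{o(n)}$$
tuples. Every $P_E\mathbf W$ is within $n^{-4}$ of one of them, in the Frobenius norm of each matrix. On (G1), the numerator in (10) is at most $2d\sqrt\ell$ in absolute value, and the denominator is at least $1/n$. Rounding therefore changes $Z_i$ by at most
$$n^{-4}\bigl(2d\sqrt\ell\,n+(2d)^{3/2}\ell\,n^2\bigr)\le1.$$

For a fixed tuple, the $Z_i$ are independent. Also, $Z_i$ is at most the length of the projection of $u_i$ onto the column space of $X_i$, so $\mathbb EZ_i^2\le\ell$. By Markov's and Hoeffding's inequalities, the probability that more than $\eta n/2$ indices have $Z_i^2>4\ell/\eta$ is at most $e^{-\eta^2n/8}$.

Take a union bound over the family and over $\ell\le\log n$. With high probability, for every tuple, $Z_i(P_E\mathbf W)^2\le C\ell$ for all but $\eta n/2$ indices. Combining this with Step 2 and (11) proves the lemma. ∎

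## Appendix C: Tails of the confined memory

We prove Lemma 7. Put $h_l=\langle F_{ll},H\rangle$ and $s_l=\langle F_{ll},X\rangle$, and let $\mathcal Z$ be the normalizing constant of $\psi$. Consider the even function
$$\chi(X)=\sqrt{\psi(X+H)\psi(X-H)}=\mathcal Z^{-1}e^{-\|H\|_F^2/2}\,e^{-\|X\|_F^2/2}\prod_lw(s_l+h_l)\,w(s_l-h_l).$$
We first bound its integral from below.

For $|a|\le1/4$ and $|s|<1$, the ratio
$$r_a(s)=\frac{w(s+a)w(s-a)}{w(s)^2}=\Bigl(1-\frac{\sin^2(\pi a/2)}{\cos^2(\pi s/2)}\Bigr)_+$$
is nonincreasing in $|s|$. Since $\int w^2=1$ and $\int(w')^2=\pi^2/4$,
$$\int r_aw^2=1-\tfrac12\int\bigl(w(s+a)-w(s-a)\bigr)^2ds\ge1-\tfrac{\pi^2}2a^2\ge e^{-10a^2}.$$

Start from $\int\psi=1$, and replace the factors $w(s_l)^2$ by $w(s_l+h_l)w(s_l-h_l)$ one at a time. Both kinds of factor are even and log-concave. At step $l$, integrate the Gaussian weight and all the other factors over the hyperplane $s_l=s$. Marginals of log-concave functions are log-concave (Prékopa, 1973). The result is thus an even log-concave function $G(s)$, which is nonincreasing in $|s|$.

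Chebyshev's inequality for similarly ordered functions, under the probability measure $w(s)^2ds$, gives
$$\int Gr_{h_l}w^2\ge\Bigl(\int Gw^2\Bigr)\Bigl(\int r_{h_l}w^2\Bigr)\ge e^{-10h_l^2}\int Gw^2.$$
After all $n$ replacements,
$$\int\chi\ge\exp\Bigl(-\tfrac12\|H\|_F^2-10\sum_lh_l^2\Bigr).$$

Finally, by evenness of $\chi$ and Cauchy–Schwarz,
$$\frac12\int\chi=\int_{\langle H,X\rangle\ge0}\chi\le\Bigl(\int_{\langle H,X\rangle\ge0}\psi(X+H)\,dX\Bigr)^{1/2}=\mathbb P\bigl(\langle H,B\rangle\ge\|H\|_F^2\bigr)^{1/2}.$$
Squaring proves the lemma. ∎
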